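# A Pathwise Proof for Event-triggered Control and Online Learning under Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote learning-based controller acts on predictions that are already old when they arrive. For this setting, Dai et al. proposed two asynchronous event triggers, one for transmissions and one for Gaussian process updates. Their main theorem states that the triggers preserve the time-triggered tracking bound without Zeno behavior. In this paper, a short and self-contained proof is given. The tracking bound follows on every sample path from one induction, which uses neither the prediction error bound nor the decrease of the Lyapunov function. Probability is needed only to keep events apart, and explicit inter-event times are obtained. The printed statement requires amendments, chiefly to its confidence weights, and counterexamples show why.

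## I. Introduction

Online learning lets a controller compensate for unknown dynamics, but each prediction takes time and each command occupies a communication channel. Dai et al. [1] save both resources by triggering transmissions and model updates separately. Their main result [1, Theorem 2] places the Lyapunov function $V$ below a forecast $\hat V$, and the forecast below the time-triggered bound $\bar V$. It also asserts that events are separated in time. This paper gives a direct proof of that result for the same triggers.

### A. Related Works

Event-triggered learning with Gaussian processes (GPs) is developed in [2], which exploits that a new sample reduces the local posterior variance to the noise level. Computational delays are added in [3], and intermittent transmissions in [1].

In [1], the main theorem is prepared by four lemmas, two corollaries and a general performance theorem. These include a probabilistic analysis of the control trigger, a conditional analysis of the learning trigger, and a separate treatment of the initial interval. The proofs are deferred to an appendix that is absent from the arXiv text available to us, so our comparison is with this sequence of statements. We know of no other proof.

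Several ideas used below are established. Triggering on the value of a Lyapunov function appears in [4], [5]. As explained in [5], such a rule enforces its threshold by construction, and the remaining task is to bound the inter-event times. In [6], learning events are separated by combining continuity with the margin created by an update. The confidence bound in Lemma 1 is due to Abbasi-Yadkori [7], and we reprove it with the GP mixture of Chowdhury and Gopalan [8].

### B. Contributions

We show that the whole chain $V\le\hat V\le\bar V$ is deterministic. A single inequality, (19), handles both triggers, and the initial interval is the base case of the induction. No result on time-triggered operation is needed.

The same induction gives an explicit time between model updates, without a uniform lower bound on the computation times. It also shows that the total number of updates is bounded.

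Read literally, [1, Theorem 2] is false. Remark 1 lists our amendments and Section V gives the counterexamples. No result of [1] is used in the proof.

### C. Notation and Structure

Norms are Euclidean unless marked otherwise, and $a^+=\max\{a,0\}$. Section II describes the closed loop. Section III collects two standard tools, which are proved in the appendix. Section IV proves the theorem, Section V contains the counterexamples, and Section VI concludes.

## II. Problem Setting and Preliminaries

### A. System Description and Control Objective

The plant is
$$\dot x=h(x,u)+f(x),\tag{1}$$
where $h$ is known and continuous and $f$ is unknown. Neither $f$ nor $x(0)$ is random. As in [1], the state is taken to evolve in a compact set $\mathbb X\subset\mathbb R^n$. A control law $\pi(t,x,v)$ uses an estimate $v$ of $f(x)$ to track a reference $x_r$, with error $e=\|x-x_r\|$.

**Assumption 1.** The map $h$ is $L_h$-Lipschitz in $u$. The law $\pi$ is Lipschitz in its three arguments, with constants $L_{\pi,t},L_{\pi,x}\ge0$ and $L_{\pi,f}>0$. Moreover, $\|\pi(t,x,0)\|\le\bar\pi$.

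**Assumption 2.** There is a continuously differentiable Lyapunov function whose value $V(t)$ along (1) satisfies $\alpha_1(e)\le V$ and
$$\dot V\le-\alpha(V)+\gamma(\psi),\qquad \psi=\|u-\pi(t,x,f(x))\|,\tag{2}$$
where $\alpha_1,\gamma\in\mathcal K$ and $\alpha\in\mathcal K_\infty$.

### B. Networked Learning and Control with Delay

**Assumption 3.** Each component $f_i$ has norm at most $\Gamma_i>0$ in the reproducing kernel Hilbert space of a kernel $\kappa_i$. The kernel is Lipschitz in each argument with constant $L_{\kappa,i}>0$, and $\kappa_i(x,x)=\sigma_{f,i}^2>0$.

**Assumption 4.** A sample at $z$ returns $y=f(z)+w$. Conditionally on the past, including the choice of $z$, one has $\mathbb E\exp(\lambda w_i)\le\exp(\lambda^2\sigma_{w,i}^2/2)$ for all $\lambda\in\mathbb R$, where $\sigma_{w,i}>0$.

This covers the i.i.d. sub-Gaussian noise of [1]. For a data set $\mathbb D$ with locations $z_1,\dots,z_N$, let $K_i=[\kappa_i(z_j,z_l)]_{j,l}$, $k_i(x)=[\kappa_i(z_j,x)]_j$ and $G_i=K_i+\sigma_{w,i}^2I$. With $y_i\in\mathbb R^N$ collecting the $i$-th outputs, the posterior is
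$$\mu_i(x,\mathbb D)=k_i(x)^TG_i^{-1}y_i,\qquad \sigma_i^2(x,\mathbb D)=\sigma_{f,i}^2-k_i(x)^TG_i^{-1}k_i(x).\tag{3}$$
Given confidence weights $\beta_i\ge\Gamma_i$, define $\eta,\underline\eta,\bar\eta\ge0$ by
$$\eta(x,\mathbb D)^2=\sum_i\beta_i^2\sigma_i^2(x,\mathbb D),\quad \underline\eta^2=\sum_i\beta_i^2\sigma_{w,i}^2,\quad \bar\eta^2=\sum_i\beta_i^2\sigma_{f,i}^2.\tag{4}$$

The initial data set is $\mathbb D_{-1}$. Computation $p$ starts at $t_p$ and ends at $t_{p+1}=t_p+\Delta_p$. If it includes an *update*, a sample at $x(t_p)$ is added to $\mathbb D_{p-1}$ to form $\mathbb D_p$. Otherwise $\mathbb D_p=\mathbb D_{p-1}$. Write
$$\hat f_p=\mu(x(t_p),\mathbb D_p),\quad \eta_p=\eta(x(t_p),\mathbb D_p),\quad \eta_p^-=\eta(x(t_p),\mathbb D_{p-1}).$$

**Assumption 5.** The times satisfy $0=t_0<t_1<\cdots\to\infty$. There are constants $0<D_0<D$ such that $\Delta_p\le D$ always, and $\Delta_p\le D_0$ if there is no update at $t_p$.

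The prediction $\hat f_p$ becomes available at $t_{p+1}$, and an initial guess $\hat f_{-1}$ is used before $t_1$. Thus a transmission at $\tau_k\in[t_p,t_{p+1})$ sets
$$u(t)=\pi(\tau_k,x(\tau_k),\hat f_{p-1}),\qquad t\in[\tau_k,\tau_{k+1}).\tag{5}$$

### C. Problem Formulation

We recall the design of [1]. Fix $\varepsilon>0$, let $\bar h=\max_{x\in\mathbb X}\|h(x,0)\|$, and put
$$L_f=\Big(2\sum_i\Gamma_i^2L_{\kappa,i}\Big)^{1/2},\qquad F=\bar h+L_h\bar\pi+L_hL_{\pi,f}(\underline\eta+\bar\eta)+\bar\eta,$$
$$\phi(a,b)=L_{\pi,f}\big(a+L_f\sqrt{F(b+\varepsilon)}\big)+(L_{\pi,t}+L_{\pi,x}F)\varepsilon.\tag{6}$$
The function $\phi$ is strictly increasing in both arguments. Let $S(t\,|\,s_0,c)$ solve $\dot s=-\alpha(s)+\gamma(c)$ with $s(0)=s_0$. The target performance is
$$\underline\phi=\phi(\underline\eta,2D),\qquad \bar V(t)=S(t\,|\,V(0),\underline\phi),\qquad \bar e=\alpha_1^{-1}(\bar V),\tag{7}$$
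where $\alpha_1^{-1}=\infty$ beyond the range of $\alpha_1$.

Since the initial guess refers to $x(0)$, set $t_{-1}=\Delta_{-1}=0$. Its tolerance is
$$\eta_{-1}=\underline\eta+L_f\sqrt F\big(\sqrt{2D+\varepsilon}-\sqrt{D+\varepsilon}\big),\quad\text{so that}\quad \phi(\eta_{-1},D)=\underline\phi.\tag{8}$$
For $p\ge0$ and $d,s\in[0,D]$, let $c_p(d)=\phi(\eta_{p-1},\Delta_{p-1}+d)$ and
$$W_p(d)=S\big(d\,|\,V(t_p),c_p(d)\big),\qquad U_p(d,s,a)=S\big(s\,|\,W_p(d),\phi(a,d+D)\big).\tag{9}$$

The control trigger is $\tau_0=0$ and
$$\tau_{k+1}=\inf\{t>\tau_k:\rho^{\rm u}(t)\ge0\},\qquad \rho^{\rm u}(t)=V(t)-W_p(t-t_p)\ \text{ on }[t_p,t_{p+1}),\tag{10}$$
with $\inf\emptyset=\infty$. An update takes place at $t_p$ exactly when
$$\rho^{\rm f}(t_p):=\max_{0\le d\le D_0,\ 0\le s\le D}\big[U_p(d,s,\eta_p^-)-\bar V(t_p+d+s)\big]\ge0.\tag{11}$$
Finally, the forecast is
$$\hat V(t)=\begin{cases}S(t\,|\,V(0),c_0(\Delta_0)),&t\in[0,t_1),\\ U_p(\Delta_p,t-t_{p+1},\eta_p),&t\in[t_{p+1},t_{p+2}).\end{cases}\tag{12}$$

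In the notation of [1], $D_0=\bar\Delta^{\rm p}$, $D=\bar\Delta^+$, $\phi(a,b)=\phi(a,b,\varepsilon)$, $W_p(d)=\hat V_{p,1}(d,d)$ and $U_p(d,s,a)=\hat V_{p,2}(s,d,a)$.

These rules define the closed loop up to $T=\sup_k\tau_k$. Zeno behavior of the transmissions means $T<\infty$.

**Problem 1.** Show that, with probability at least $1-\delta$, the events are separated in time, $T=\infty$, and $V\le\hat V\le\bar V$ throughout.

## III. Tools for Online Learning-based Control

### A. Gaussian Process Regression

Define the radius $r=\min_i\sigma_{w,i}^4/(2\sigma_{f,i}^2L_{\kappa,i})$.

**Lemma 1.** Let Assumptions 3 and 4 hold.

1. For $x,z\in\mathbb X$, one has $\|f(x)\|\le\bar\eta$ and $\|f(x)-f(z)\|\le L_f\sqrt{\|x-z\|}$.
2. If $\mathbb D$ contains a sample at distance less than $r$ from $x$, then $\eta(x,\mathbb D)<\underline\eta$.
3. Let $\delta\in(0,1)$ and suppose that
$$|\mathbb D_p|\le\bar N\ \text{ for all }p,\qquad \beta_i\ge\Gamma_i+\sqrt{2\mathcal I_i+2\log(n/\delta)},\tag{13}$$
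where $\mathcal I_i$ is the maximum of $\frac12\log\det(I+\sigma_{w,i}^{-2}K_i)$ over at most $\bar N$ locations. Then, with probability at least $1-\delta$, all computed predictions satisfy
$$\|\hat f_p-f(x(t_p))\|\le\eta_p,\qquad \|\hat f_p\|\le\underline\eta+\bar\eta.\tag{14}$$

*Proof.* See appendix. ∎

Only the third statement involves probability. By the second, an update at $t_p$ always gives $\eta_p<\underline\eta$.

### B. The Comparison System

**Lemma 2.** For $t,s_0,c\ge0$, the function $S(t\,|\,s_0,c)$ is well defined, continuous, and nondecreasing in $s_0$ and $c$. It is strictly increasing in $c$ if $t>0$, and
$$S\big(t'\,|\,S(t\,|\,s_0,c),c\big)=S(t+t'\,|\,s_0,c).\tag{15}$$
If $v\ge0$ is continuous on $[0,t]$ and $\dot v\le-\alpha(v)+\gamma(c)$ on $(0,t)$, then $v(t)\le S(t\,|\,v(0),c)$.

*Proof.* See appendix. ∎

No Lipschitz condition on $\alpha$ is required.

## IV. Asynchronous Event-triggered Control and Online Learning

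### A. Performance Analysis

**Theorem 1.** Let Assumptions 1–5 hold and apply the triggers (10) and (11).

1. On every sample path, $V(t)\le\hat V(t)\le\bar V(t)$ and $e(t)\le\bar e(t)$ for all $t<T$.

Suppose in addition that (13) holds. Let $\hat f_{-1}$ be either $\mu(x(0),\mathbb D_0)$ or a fixed vector satisfying (14) with $p=-1$. Then, with probability at least $1-\delta$, both of the following hold.

2. If $\tau_k\in[t_p,t_{p+1})$, then $\tau_{k+1}\ge\min\{\tau_k+\varepsilon,t_{p+1}\}$. Hence $T=\infty$, and statement 1 holds for all $t\ge0$.
3. Any two updates are at least $\min\{D,r/F\}$ apart.

*Proof.* **1) Performance.** Call a time *reached* if it is at most $\tau_k$ for some $k$. By (10), $\rho^{\rm u}<0$ strictly between consecutive transmissions. Continuity and $W_p(0)=V(t_p)$ therefore give
$$V(t_p+d)\le W_p(d)\quad\text{if }0\le d\le\Delta_p\text{ and }t_p+d\text{ is reached}.\tag{16}$$
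We show by induction that every reached $t_p$ satisfies
$$W_p(d)\le\bar V(t_p+d)\quad\text{for }0\le d\le D,\text{ strictly if }0<d<D.\tag{17}$$

For $p=0$, this follows from Lemma 2, because $c_0$ is strictly increasing and $c_0(D)=\underline\phi$ by (8). For the same reason, $W_0\le\hat V\le\bar V$ on $[0,t_1)$.

Assume (17) for $p$. Monotonicity and (15) give, for $a\le\underline\eta$ and $d,s\in[0,D]$,
$$U_p(d,s,a)\le S\big(s\,|\,\bar V(t_p+d),\underline\phi\big)=\bar V(t_p+d+s).\tag{18}$$
If $t_{p+1}$ is reached, we claim that for $0\le s\le D$,
$$W_{p+1}(s)=S\big(s\,|\,V(t_{p+1}),\phi(\eta_p,\Delta_p+s)\big)\ \le\ U_p(\Delta_p,s,\eta_p)\ \le\ \bar V(t_{p+1}+s).\tag{19}$$
The first inequality holds because $V(t_{p+1})\le W_p(\Delta_p)$ and $s\le D$, and it is strict if $0<s<D$. For the second, there are two cases.

- With an update at $t_p$, we have $\eta_p<\underline\eta$, so (18) applies.
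- Without an update, $\eta_p=\eta_p^-$ and $\Delta_p\le D_0$, so the inequality is one of those certified by $\rho^{\rm f}(t_p)<0$.

This proves (17) for $p+1$. For $s<\Delta_{p+1}$, the term $U_p$ in (19) equals $\hat V(t_{p+1}+s)$. With (16) and $\alpha_1(e)\le V$, statement 1 follows.

**2) Transmissions.** By Lemma 1, with probability at least $1-\delta$ the bounds (14) hold for all predictions. We work on this event. It also covers $p=-1$ when $\hat f_{-1}=\mu(x(0),\mathbb D_0)$. Indeed, taking $d=s=0$ in (11) shows that there is an update at $t_0$, so $\eta_0<\underline\eta\le\eta_{-1}$.

Under every input of the form (5), we then have
$$\|\dot x\|\le\bar h+L_h\big(\bar\pi+L_{\pi,f}(\underline\eta+\bar\eta)\big)+\bar\eta=F.$$
Let $\tau_k=t_p+d\in[t_p,t_{p+1})$, and take $0<s\le\varepsilon$ with $d+s<\Delta_p$. With the input held on $[\tau_k,\tau_k+s]$, Assumption 1 and Lemma 1 yield
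$$\psi(t)\le(L_{\pi,t}+L_{\pi,x}F)\varepsilon+L_{\pi,f}\Big(\eta_{p-1}+L_f\sqrt{F(t-t_{p-1})}\Big)\le c_p(d),$$
since $t-t_{p-1}\le\Delta_{p-1}+d+\varepsilon$. By (2), (16) and Lemma 2,
$$V(\tau_k+s)\le S\big(s\,|\,W_p(d),c_p(d)\big)=S\big(d+s\,|\,V(t_p),c_p(d)\big)<W_p(d+s),$$
where the last step uses $c_p(d)<c_p(d+s)$. Thus $\rho^{\rm u}(\tau_k+s)<0$, which proves the bound on $\tau_{k+1}$. Each computation interval contains at most $\lceil D/\varepsilon\rceil$ transmissions, so $T=\infty$.

**3) Updates.** On every sample path and at every reached $t_p$,
$$V(t_p)<\bar V(t_p)\ \text{ and }\ \eta_p^-\le\underline\eta\quad\Longrightarrow\quad\rho^{\rm f}(t_p)<0.\tag{20}$$
To see this, take $a=\eta_p^-$ and $d\le D_0<D$ in (18). The inequality is strict for $s>0$ because $\phi(a,d+D)<\underline\phi$, for $s=0<d$ by (17), and for $s=d=0$ by hypothesis. The maximum in (11) is attained, so it is negative.

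Now let $t_q$ be the last update before $t_p$, and suppose that $t_p-t_q<\min\{D,r/F\}$. Then $\|x(t_p)-x(t_q)\|<r$, so $\eta_p^-<\underline\eta$ by Lemma 1. Also $0<\Delta_{p-1}<D$, so $V(t_p)<\bar V(t_p)$ by (16) and (17). By (20), there is no update at $t_p$. ∎

**Remark 1.** Theorem 1 keeps the system class, the triggers, and the formulas for $F$, $\hat V$ and $\bar V$ from [1]. It differs from the printed statement as follows.

- *Weights.* The weight in [1] is $\Gamma_i+\sigma_{w,i}\sqrt{2\mathcal I_i+1+\log(2n/\delta)}$, with $\mathcal I_i$ printed without its logarithm. Theorem 1 covers this weight whenever it satisfies (13). It is not valid in general (Example 1).
- *Forgetting.* The update rule displayed in [1] deletes no data, but the surrounding text permits deletion. With deletion and unbounded noise, the infinite-horizon claim can fail (Example 2). Section IV-B treats bounded memory.
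- *Initial guess.* The choice $\mu(x(0),\mathbb D_0)$ proposed in [1] needs no extra condition. For other guesses we add the norm bound in (14), which cannot be dropped (Example 3). Projection onto the ball of radius $\bar\eta$ enforces it without increasing the error. For any other random guess, its own failure probability is added to $\delta$ (Example 1).
- *Timing.* Transmissions are separated within each computation interval, which is how the text after [1, Theorem 2] explains the claim. There is no uniform gap across intervals, and $L_{\pi,f}>0$ cannot be dropped (Example 4). We also make explicit that $t_p$ increases strictly to infinity.

### B. Bounded Memory

The bound $\bar N$ in (13) can always be met without deleting data.

**Corollary 1.** Let $N_r$ be the largest number of points of $\mathbb X$ with pairwise distances at least $r$. Under Assumptions 1–5, at most $N_r+2$ updates occur, whatever the weights. Hence $\bar N=|\mathbb D_{-1}|+N_r+2$ is admissible.

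*Proof.* In both cases of the induction, the last inequality in (19) is strict for $s>0$. With (16), this gives $V(t_p)<\bar V(t_p)$ for $p\ge2$. By (20) and Lemma 1, a sample taken at such a time has distance at least $r$ from all earlier samples. ∎

A smaller memory requires forgetting, which the same proof accommodates.

**Corollary 2.** Allow each update to delete arbitrary samples before storing the new one, so that $|\mathbb D_p|\le\bar N$. Statement 1 of Theorem 1 is unchanged. With weights $\beta_i\ge\Gamma_i+b\sqrt{\bar N}$ in place of those in (13), statements 2 and 3 hold

- almost surely, if the noise satisfies $|w_i|\le b\sigma_{w,i}$;
- with probability at least $1-\delta$ until sample number $M+1$ is taken, counting the initial data, if $b=\sqrt{2\log(2nM/\delta)}$.

*Proof.* The proof of Theorem 1 uses the data only through (14) and the presence of the newest sample. If all stored noises satisfy $|w_i|\le b\sigma_{w,i}$, the quantity $Q$ in the appendix is at most $\bar Nb^2$, so (21) gives (14). For the second case, apply the sub-Gaussian tail bound $2\exp(-b^2/2)$ to each of the first $nM$ noise components. ∎

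## V. Counterexamples on a Scalar Plant

This section justifies Remark 1. It is not used in the proof.

### A. Common Setting

Take $\mathbb X=[-2,2]$, $h(x,u)=-x+u$ and $\pi(t,x,v)=x_r(t)+\dot x_r(t)-v$, with the smallest constants allowed in Assumption 1. Let $D_0=\Delta_p=1/2$, $D=1$, $\mathbb D_{-1}=\emptyset$, $\bar N=1$ and $\delta=0.1$.

Unless stated otherwise, $x_r$, $f$, $x(0)$ and $\hat f_{-1}$ are zero, and $\beta$ is the smallest weight in (13). Then $V=e^2$ satisfies (2) with $\alpha(s)=s$ and $\gamma(s)=s^2$, and statement 1 gives $e\le\underline\phi$ before time $T$. Every reached $t_p$ is a transmission time, because $\rho^{\rm u}(t_p)=0$.

### B. Failure without the Amendments

**Example 1 (weights).** Let $\Gamma=\sigma_w=0.01$, $\kappa\equiv10^{-4}$, $L_\kappa=10^{-4}$ and $\varepsilon=1$. Let $w=\pm0.01$ with equal probabilities. With or without the logarithm in $\mathcal I$, the weight of [1] is below $0.035$. For that weight, $F<2.01$ and $\underline\phi<0.0007$.

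There is an update at $t_0$ and, by (20), no other. Every transmission in $[t_1,t_2)$ sends $u=-w/2$, which would give
$$e(t_2)=0.005\,(1-\exp(-1/2))>0.0019>\underline\phi.$$
Hence $T\le t_2$ on every sample path.

Now use Gaussian noise and the weight from (13), so that $\underline\phi<0.03$. The same failure still has some probability $q>0$, while the guess $\hat f_{-1}=1$ fails surely. Using this guess independently with probability $\delta$, as the accuracy condition of [1] permits, raises the failure probability to $\delta+(1-\delta)q>\delta$.

**Example 2 (forgetting).** Let $x_r=\sin t$, $\kappa(x,z)=\exp(-|x-z|)$, $L_\kappa=1$ and $\Gamma=\sigma_w=\varepsilon=\sigma$. Use Gaussian noise and keep only the newest sample. Since $1<\beta=O(\sqrt{\log(1/\sigma)})$, a small $\sigma$ gives $\underline\phi<0.1$.

Suppose that $T=\infty$, so that $|x(t)-\sin t|<0.1$ for all $t$. For any stored location $z$, some later $t_p$ has $|x(t_p)-z|\ge1/2$. If $z$ is still stored then, the choice $d=0$, $s=1$ in (11) gives
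$$\rho^{\rm f}(t_p)\ge(1-\exp(-1))^2\beta^2-0.01>0.$$
So there are infinitely many updates. Each produces a prediction $w/(1+\sigma^2)$ that is applied for half a time unit. These predictions are almost surely unbounded, which contradicts the boundedness of $x$. Thus $\Pr\{T=\infty\}=0$.

**Example 3 (initial guess).** For large $L$, let $\kappa(x,z)=(1-L|x-z|)^+$, $L_\kappa=L$, $f=\kappa(\cdot,1+1/L)$, $\Gamma=\sigma_w=1$, $\varepsilon=L^{-2}$ and $x(0)=1$. Take $V=x^2/2$ for $|x|\le1$ and $V=|x|-1/2$ otherwise. Then (2) holds with $\alpha(s)=\min\{2s,s+1/2\}$ and $\gamma(s)=s$. It is an equality when $x\ge1$ and $u+f(x)\ge0$.

The guess $\hat f_{-1}=-\eta_{-1}$ meets the error bound in (14). Since $F$ is independent of $L$, the input $u=\eta_{-1}$ has order $\sqrt L$. Under this input, the state crosses $[1,1+2/L]$ at speed $\eta_{-1}(1+o(1))$, in a time $t^*=O(L^{-3/2})$. Therefore
$$V(t^*)-W_0(t^*)=\int_0^{t^*}\exp(t-t^*)\Big(f(x(t))-\sqrt{2LF(t^*+\varepsilon)}\Big)\,dt=t^*\big(\tfrac12+o(1)\big)>0.$$
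By (16), $T\le t^*$.

**Example 4 (timing).** Let $\Delta_p=1/(p+2)$. Either $T<\infty$ or every $t_p$ is a transmission time, so the gaps have no positive lower bound. If instead $\pi\equiv0$ with all its Lipschitz constants zero, then $V\equiv W_0\equiv0$ and $\tau_1=\tau_0$.

## VI. Conclusions

The tracking guarantee of the two triggers in [1] follows from monotonicity of the comparison system and the variance reduction after an update. It holds on every sample path for as long as the closed loop is defined. The confidence bound and the Lyapunov inequality serve only to separate events. Another learning method can therefore replace the GP if it provides the three properties in Lemma 1.

## Appendix

### A. Proof of Lemma 1

Fix a component, omit its index, and write $\kappa_x=\kappa(x,\cdot)$. The vector bounds follow by summing squares over the components.

*1)* We have $f(x)=\langle f,\kappa_x\rangle$, $\|\kappa_x\|_\kappa=\sigma_f$ and
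$$\|\kappa_x-\kappa_z\|_\kappa^2=2(\sigma_f^2-\kappa(x,z))\le2L_\kappa\|x-z\|.$$
Both claims follow from the Cauchy–Schwarz inequality.

*2)* Let $\|x-z_j\|<r$. Then
$$\kappa(x,z_j)^2\ge\sigma_f^4-2\sigma_f^2\big(\sigma_f^2-\kappa(x,z_j)\big)>\sigma_f^4-\sigma_w^4.$$
By Cauchy–Schwarz, $k(x)^TG^{-1}k(x)\ge\kappa(x,z_j)^2/G_{jj}$, where $G_{jj}=\sigma_f^2+\sigma_w^2$. Hence $\sigma^2(x,\mathbb D)<\sigma_w^2$.

*3)* Let $w\in\mathbb R^N$ collect the noises in $\mathbb D$, and put $Q=\sigma_w^{-2}w^TKG^{-1}w$. Let $\Phi$ evaluate a function of the kernel space at the sample locations, so that $\Phi\Phi^*=K$. Define
$$P=(I+\sigma_w^{-2}\Phi^*\Phi)^{-1}=I-\Phi^*G^{-1}\Phi,\qquad \xi=\sigma_w^{-2}\Phi^*w.$$
Then $0\preceq P\preceq I$ and $P\xi=\Phi^*G^{-1}w$. Consequently,
$$\mu=(I-P)f+P\xi,\qquad \sigma^2(x)=\langle\kappa_x,P\kappa_x\rangle,\qquad Q=\langle\xi,P\xi\rangle.$$
Cauchy–Schwarz for the form $\langle\cdot,P\cdot\rangle$, together with $\|(I-P)f\|_\kappa\le\Gamma$, gives
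$$|\mu(x)-f(x)|\le(\Gamma+\sqrt Q)\,\sigma(x),\qquad |\mu(x)|\le(\Gamma+\sqrt Q)\,\sigma_f.\tag{21}$$

It remains to bound $Q$. List the samples $(z_j,w_j)$ in order of collection, starting with $\mathbb D_{-1}$. If the list ends, extend it by fresh samples at a fixed point. Each $\mathbb D_p$ is an initial segment of this list. Let $K_N,Q_N$ refer to its first $N$ entries.

Let $g$ be an independent centered GP with covariance $\kappa$. A jointly measurable version is obtained by giving independent standard normal coefficients to an orthonormal basis of the kernel space. Set
$$Z_N=\mathbb E_g\exp\Big(\sigma_w^{-2}\sum_{j\le N}\big(g(z_j)w_j-\tfrac12g(z_j)^2\big)\Big)=\frac{\exp(Q_N/2)}{\sqrt{\det(I+\sigma_w^{-2}K_N)}}.$$
The equality is a Gaussian integral, evaluated by diagonalizing $K_N$.

For fixed $g$, the exponential is a nonnegative supermartingale by Assumption 4. By Tonelli's theorem so is $Z_N$, and $Z_0=1$. Ville's inequality states that such a process satisfies $\Pr\{\sup_NZ_N\ge a\}\le1/a$. Thus, with probability at least $1-\delta/n$,
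$$Q_N\le2\mathcal I+2\log(n/\delta)\le(\beta-\Gamma)^2\qquad\text{for all }N\le\bar N.$$
A union bound over the $n$ components and (21) prove (14). ∎

### B. Proof of Lemma 2

Extend $\alpha$ by zero to negative arguments. Solutions exist by Peano's theorem. They are global, since they stay in $[0,\max\{s_0,\alpha^{-1}(\gamma(c))\}]$.

Let $\dot v\le-\alpha(v)+\gamma(c)$ and $\dot s=-\alpha(s)+\gamma(c')$. Wherever $v>s$, we have $\dot v-\dot s\le\gamma(c)-\gamma(c')$. Integrating from the last time at which $v\le s$, or from $0$ if there is none, gives
$$v(t)-s(t)\le(v(0)-s(0))^++t\,(\gamma(c)-\gamma(c'))^+.$$
This yields the comparison statement, monotonicity, continuity and uniqueness. Uniqueness gives (15).

Finally, let $c<c'$. The difference $S(t\,|\,s_0,c')-S(t\,|\,s_0,c)$ is nonnegative. A zero at some $t>0$ would be an interior minimum with derivative $\gamma(c')-\gamma(c)>0$, which is impossible. ∎
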